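# Asymptotic Normality without Regularity Conditions and Efficient Estimation in the Censored Regression Model under Endogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shukla, Dhar and Shalabh (2026) show that two-stage M-estimators of a censored regression with an endogenous regressor are asymptotically normal when the regressors are bounded and the error density is smooth, symmetric and unimodal. We construct an estimator that needs weaker hypotheses and has smaller asymptotic variance. Under identification conditions alone, it is strongly consistent and asymptotically normal, and its confidence intervals are asymptotically valid. No density, moment, support or compactness condition is used. Symmetry and the linear control function can also be dropped. Under finite Fisher information and second moments of the regressors, the estimator attains the semiparametric efficiency bound. It dominates the M-estimators of Shukla, Dhar and Shalabh for every choice of loss, strictly so for the coefficient of the endogenous regressor whenever endogeneity is present.

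## 1 Introduction

This paper studies how accurately, and under what conditions, a linear regression can be estimated when the response is censored and some regressors are endogenous. Household spending on alcohol is a familiar example. Many households spend nothing, so the response is censored at zero. The main explanatory variable, total expenditure, is chosen together with the response, so an instrument is needed. Little is known about the error distributions in such an application. One would like a procedure that is valid whatever they are and that wastes no information.

Shukla, Dhar and Shalabh [17] use least squares in the first stage and M-estimation in the second. We replace both stages by one system of smooth moment conditions, weighted by the data. The system is unaffected by censoring and captures all the first-order information in the model.

### 1.1 Literature review

For normal errors, Smith and Blundell [19] introduced the control function estimator and Newey [12] studied efficient estimation. Semiparametric estimators were given by Honoré and Hu [8], Blundell and Powell [1], Chernozhukov, Fernández-Val and Kowalski [5], and Chen and Wang [4]; see [18] for a recent survey. Several of these allow a more general first stage than ours. Their results concern consistency and limit distributions. We know of no published estimator that attains the efficiency bound in the endogenous models below.

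The closest work is [17], which extends the estimators of Powell [15] and Lee [11]. Its normality theorem assumes:

- bounded regressors and a compact parameter space;
- a well-separated population minimum;
- a bound on the probability that the index lies near the trimming point;
- a symmetric, strictly unimodal and differentiable error density.

For exogenous regressors, Cosslett [6, 7] obtained the efficiency bound and an efficient estimator. Newey [13] showed that moment conditions reach the bound when they leave the same directions of departure open as the model does. Our efficiency proof follows his principle.

Several other ingredients are also borrowed. Comparing residuals above a common censoring point is the idea of Honoré and Powell [9], and symmetric trimming is due to Powell [16]. Estimation from independence restrictions is developed in [2, 14]. Regularized weighting of infinitely many moments comes from Carrasco and Florens [3], and our final update is Le Cam's one-step method.

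### 1.2 Contribution

We improve the main theorem of [17] in three ways.

1. **Weaker hypotheses.** Theorems 3.1–3.3 give consistency, asymptotic normality and valid intervals under three identification conditions, all implied by the assumptions of [17]. Errors and regressors may be discrete and need have no moments. The results cover any fixed number of endogenous regressors and instruments. They hold in the model of [17] and in two larger models. The largest assumes only that the errors are jointly independent of the exogenous variables.
2. **Optimal covariance.** Theorem 4.1 shows that the limiting covariance is the semiparametric efficiency bound in each model, under finite Fisher information and second moments of the regressors.
3. **Strict improvement for every loss.** Theorem 4.2 compares our covariance with that of [17], without any assumption on Fisher information. It shows that no choice of loss function can match the new estimator.

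### 1.3 Mathematical Challenges

Efficient estimators usually estimate a density and its derivative, and here these need not exist. We use smooth test functions that are flat wherever censoring can occur. The sample moments are then smooth in the parameter for every data set, so no condition near a trimming point is needed.

Three difficulties remain. The moments must identify the parameter on an unbounded space, although symmetric trimming creates false roots. Their optimal combination must converge even when the information is infinite. Finally, they must exhaust the information in two equations that share parameters, with or without symmetry. These points are settled in Lemmas A.2–A.5.

### 1.4 Organisation of the Paper

Section 2 defines the models and the estimator. Section 3 gives the limit theory, Section 4 treats efficiency, and Section 5 concludes. The proofs are in the Appendix.

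## 2 Model Description and Estimation Procedure

### 2.1 The Model

We observe independent copies $O_1,\dots,O_n$ of $O=(Y,W,Z)$, with law $P$, where
$$
Y=\max(\alpha^\top\tilde X+\gamma_1^\top W+\eta,\,0),\qquad W=\delta^\top Z+V. \tag{2.1}
$$
Here $W\in\mathbb R^q$ is endogenous, and $Z=(\tilde X,Z_1)\in\mathbb R^p\times\mathbb R^k$ contains the exogenous regressors and the instruments. The corresponding row blocks of $\delta$ are $\delta_x$ and $\delta_1$. The vector $Z$ has no constant component, and the errors are not centred.

We consider three nested models, in which all distributions are otherwise unknown.

- **Model $\mathcal M_1$.** The pair $(\eta,V)$ is independent of $Z$. The parameter is $\theta=(\alpha,\gamma_1,\delta)$.
- **Model $\mathcal M_2$.** We have $\eta=\gamma_2^\top V+\varepsilon$, with $\varepsilon,V,Z$ mutually independent. The parameter is $\theta=(\alpha,\gamma_1,\gamma_2,\delta)$.
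- **Model $\mathcal M_3$.** We have $\eta=\kappa+\gamma_2^\top V+\varepsilon$, with $\varepsilon,V,Z$ mutually independent and $\varepsilon$ symmetric about zero. The parameter is $\theta=(\kappa,\alpha,\gamma_1,\gamma_2,\delta)$.

The setting of [17] is contained in $\mathcal M_3$ with $k=q=1$. Its intercepts are recovered in Section 4.2. In each model $\theta$ ranges over all of $\mathbb R^d$, and $\theta_0$ is the true value.

To treat the models together, put in $\mathcal M_1$
$$
X=Z,\quad U=\eta+\gamma_{1,0}^\top V,\quad \xi=(U,V),\quad b=(\alpha+\delta_x\gamma_1,\ \delta_1\gamma_1),
$$
and in $\mathcal M_2$ and $\mathcal M_3$
$$
X=(Z,W),\quad U=\xi=\varepsilon,\quad b=(\alpha-\delta_x\gamma_2,\ -\delta_1\gamma_2,\ \gamma_1+\gamma_2).
$$
Let $c_\theta=c_\theta(X)=-\kappa-b^\top X$, with $\kappa=0$ outside $\mathcal M_3$, and write $c=c_{\theta_0}$. Then $Y=\max(U-c,0)$, and $\xi$ is independent of $X$. The observable residuals are
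$$
e_\theta=Y+c_\theta=\max(U+c_\theta-c,\ c_\theta),\qquad v_\theta=W-\delta^\top Z. \tag{2.2}
$$

### 2.2 Two-Stage Estimation via Smooth Moment Conditions

For an open Euclidean set $S$, fix a countable set $\mathcal D(S)\subset C_c^\infty(S)$ that is dense for the norm
$$
\|f\|_*=\sup_x\,(1+\|x\|)\{|f(x)|+\|\nabla f(x)\|\}.
$$
These functions are extended by zero outside $S$. We use three types of weights $w,\tilde w$ and transformed residuals $H$, all of them functions of $(\theta,O)$.

**(a) First stage.** Take $w=a(Z)$, $\tilde w=\tilde a(Z)$ and $H=h(v_\theta)$, with $a,\tilde a\in\mathcal D(\mathbb R^{p+k})$ and $h\in\mathcal D(\mathbb R^q)$.

**(b) Censored equation.** For rational $t$, take $w=a(X,c_\theta)$ and $\tilde w=\tilde a(X,c_\theta)$, with $a,\tilde a\in\mathcal D(\mathbb R^{\dim X}\times(-\infty,t))$. In $\mathcal M_1$, take $H=h(e_\theta,v_\theta)$ with $h\in\mathcal D((t,\infty)\times\mathbb R^q)$. Otherwise take $H=h(e_\theta)$ with $h\in\mathcal D((t,\infty))$.

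**(c) Symmetry, in $\mathcal M_3$ only.** For rational $t<0$, take $w$ as in (b) and $H=h(e_\theta)$, where $h(u)=\int_{-u}^u\phi$ and $\phi\in\mathcal D((t,-t))$. This $h$ is odd and is constant on $(-\infty,t]$.

Enumerate all these choices by $j=1,2,\dots$, and set
$$
K_j(\theta;o,o')=\omega_j\times
\begin{cases}
\{w(o)\tilde w(o')-\tilde w(o)w(o')\}H(o)&\text{for types (a), (b)},\\
w(o)H(o)&\text{for type (c)}.
\end{cases}
$$
The weights confine the relevant regressors to a compact set, and $b$ is quadratic in $\theta$. We can therefore choose constants $\omega_j>0$, depending only on the test functions, such that for all arguments
$$
|K_j|+\|\partial_\theta K_j\|+\|\partial_\theta^2K_j\|\le j^{-1}(1+\|\theta\|)^2. \tag{2.3}
$$

Choose deterministic sequences with $J_n\to\infty$, $\lambda_n\to0$ and $n\lambda_n^3\to\infty$. For example, $J_n=n$ and $\lambda_n=n^{-1/4}$ work for every $P$. With $K^{(n)}=(K_1,\dots,K_{J_n})^\top$, define
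$$
g_n(\theta)=n^{-2}\sum_{i,i'}K^{(n)}(\theta;O_i,O_{i'}).
$$

*Stage 1.* Let $\tilde\theta_n$ be a measurable minimizer over $\mathbb R^d$ of
$$
\|g_n(\theta)\|+n^{-1/4}\pi_n(\theta). \tag{2.4}
$$
In $\mathcal M_1$ and $\mathcal M_2$ the penalty is $\pi_n(\theta)=\|\theta\|$. In $\mathcal M_3$ it is
$$
\pi_n(\theta)=\|\theta\|+\frac1{N_n(\theta)},\qquad N_n(\theta)=\frac1n\sum_i\frac{\max(-c_\theta(X_i),0)}{1+\|X_i\|},
$$
with $1/0=\infty$. The extra term excludes parameters at which the symmetry conditions trim away all the data. A minimizer exists because (2.4) is lower semicontinuous and coercive.

*Stage 2.* Compute $\hat G=\partial_\theta g_n(\tilde\theta_n)$ and $\hat\Omega=n^{-1}\sum_i\hat m_i\hat m_i^\top$, where
$$
\hat m_i=\frac1n\sum_{i'}\{K^{(n)}(\tilde\theta_n;O_i,O_{i'})+K^{(n)}(\tilde\theta_n;O_{i'},O_i)\}.
$$
The covariance estimate and the estimator are
$$
\hat\Sigma_n=\{\hat G^\top(\hat\Omega+\lambda_nI)^{-1}\hat G\}^{-1},\qquad
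\hat\theta_n=\tilde\theta_n-\hat\Sigma_n\hat G^\top(\hat\Omega+\lambda_nI)^{-1}g_n(\tilde\theta_n). \tag{2.5}
$$
If $\hat G$ has rank less than $d$, set $\hat\theta_n=\tilde\theta_n$ and $\hat\Sigma_n=I_d$.

## 3 Asymptotic Properties

Each statement in this section applies to each of the three models, with the estimator built for that model.

### 3.1 Consistency

**Assumption 3.1.** The true value of $\delta_1$ has rank $q$.

**Assumption 3.2.** We have $P(Y>0)>0$, and the law of $X$ given $Y>0$ is not concentrated on an affine hyperplane.

**Assumption 3.3** (in $\mathcal M_3$ only)**.** With positive probability, $P(Y>0\mid X)>1/2$.

**Theorem 3.1.** *Under Assumptions 3.1–3.3, $\hat\theta_n\to\theta_0$ almost surely.*

**Proof.** See Appendix A.1.

**Remark 3.1.** All three assumptions concern identification.

If $\delta_1u=0$ for some $u\ne0$, replacing $(\alpha,\gamma_1,\eta)$ by $(\alpha-\delta_xu,\gamma_1+u,\eta-u^\top V)$ leaves the data unchanged. So Assumption 3.1 is necessary. When $U$ is unbounded above, Assumption 3.2 says only that the regressors and the constant are not collinear.

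Write $\underline c=\operatorname{ess\,inf}c$. If Assumption 3.3 fails, then $P(U>\underline c)\le1/2$. Only the law of $U$ above $\underline c$ is visible, and it can be completed to a law symmetric about any point below $\underline c$. So Assumption 3.3 is necessary for identifying $\kappa$.

### 3.2 Asymptotic Normality

Let $K=(K_j)_{j\ge1}$, which takes values in $\ell^2$ by (2.3). Let $O'$ be an independent copy of $O$, and define
$$
g(\theta)=EK(\theta;O,O'),\qquad G=\partial_\theta g(\theta_0),\qquad m(o)=E\{K(\theta_0;o,O)+K(\theta_0;O,o)\}.
$$
Let $\mathcal A$ be the set of $d\times\infty$ matrices $A$ with finitely many nonzero columns and $AG=I_d$. Lemma A.2 shows that $\mathcal A$ is nonempty. Let $\varphi$ be the element of least norm in the $L^2(P)^d$ closure of the affine set $\{-Am:A\in\mathcal A\}$, and put
$$
\Sigma_*=E[\varphi\varphi^\top].
$$

**Theorem 3.2.** *Under Assumptions 3.1–3.3, with no further condition on the errors or regressors,*
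$$
\sqrt n(\hat\theta_n-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^n\varphi(O_i)+o_P(1)\ \xrightarrow{D}\ \mathcal N_d(0,\Sigma_*).
$$

**Proof.** See Appendix A.2.

### 3.3 Consistent Estimation of $\Sigma_*$

For irregular error laws, $\Sigma_*$ can be singular. Some linear combinations of $\theta$ are then estimated with error $o_P(n^{-1/2})$. The usual intervals remain valid in that case too.

**Theorem 3.3.** *Under Assumptions 3.1–3.3, $\hat\Sigma_n\to\Sigma_*$ almost surely. For every $l\ne0$ and $z>0$,*
$$
\liminf_{n\to\infty}P\Big(|l^\top(\hat\theta_n-\theta_0)|\le z\sqrt{l^\top\hat\Sigma_nl/n}\Big)\ge P(|\mathcal N(0,1)|\le z).
$$
*If $l^\top\Sigma_*l>0$, the probability converges to the right-hand side.*

**Proof.** See Appendix A.3.

## 4 Efficiency Study

### 4.1 The Efficiency Bound

A random vector has *finite Fisher information* if it has a Lebesgue density whose square root has a square-integrable weak gradient.

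**Assumption 4.1.** We have $E\|X\|^2<\infty$. In $\mathcal M_1$, the pair $(\eta,V)$ has finite Fisher information. In $\mathcal M_2$ and $\mathcal M_3$, the error $\varepsilon$ has finite Fisher information, and so does $V$ if $q>1$.

A *path* is a family $P_\tau$ in the model, with $P_0=P$, that is differentiable in quadratic mean at zero and whose parameter $\theta_\tau$ is differentiable at zero. An estimator $T_n$ is *regular* if $\sqrt n(T_n-\theta_{1/\sqrt n})$ has the same limit law under $P_{1/\sqrt n}$ for all paths.

**Theorem 4.1.** *Under Assumptions 3.1–3.3 and 4.1, the function $\varphi$ is the efficient influence function for $\theta$, and $\hat\theta_n$ is regular. The limit law of every regular estimator is $\mathcal N_d(0,\Sigma_*)*\nu$ for some probability measure $\nu$. For every subconvex loss $\ell$, the local asymptotic minimax risk of any estimator is at least $\int\ell\,d\mathcal N_d(0,\Sigma_*)$.*

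**Proof.** See Appendix A.4.

### 4.2 Comparison with the M-Estimators

Consider $\mathcal M_3$ with $k=q=1$. Put $\mu=EV$ and $\vartheta=V-\mu$. The second-stage parameter of [17] is
$$
\beta=(\kappa+\gamma_2\mu,\ \alpha,\ \gamma_1,\ \gamma_2).
$$
We estimate it by substituting $\hat\theta_n$ and $\hat\mu_n=n^{-1}\sum_i(W_i-\hat\delta_n^\top Z_i)$. Call the result $\hat\beta_n$.

The estimator of [17] minimizes $\sum_i\rho\{Y_i-\max(\hat x_i^\top\beta,c_\rho)\}$, where $\hat x_i=(1,\tilde X_i,W_i,\hat\vartheta_i)$ contains the least squares residual. Write $\psi=\rho'$ and $1_\rho=1\{c<-c_\rho\}$. Let $\mathbb V_\rho$ be the asymptotic covariance for $\beta$ given in Theorem 3.2 of [17].

**Assumption 4.2.**

- The variables $Z$ and $V$ are bounded.
- The density $f$ of $\varepsilon$ is unimodal and absolutely continuous, with integrable derivative.
- The function $\psi$ is bounded, odd and constant on $(c_\rho,\infty)$, where $c_\rho\ge0$, and $C_\psi=-\int\psi f'>0$.
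- The vector $1_\rho\,(1,\tilde X,W,\vartheta)$ has a positive definite second moment matrix.

These conditions are taken from [17]. The constancy of $\psi$ is implicit there. It holds for all the losses studied in that paper, and it gives the identity $1_\rho\psi(e_{\theta_0})=1_\rho\psi(\varepsilon)$ used in its proof.

**Theorem 4.2.** *Assumption 4.2 implies Assumptions 3.1–3.3. Under it, $\sqrt n(\hat\beta_n-\beta_0)\xrightarrow{D}\mathcal N(0,\mathbb V_*)$, where $\mathbb V_*$ does not depend on $\rho$, and the following hold.*

1. *The matrix $\mathbb V_\rho-\mathbb V_*$ is positive semidefinite.*
2. *If $\gamma_{2,0}\ne0$, our estimator of $\gamma_1$ has strictly smaller asymptotic variance than the M-estimator.*
3. *Suppose there is a $t$ such that $P(\psi(\varepsilon)\ne0,\ \varepsilon>t)>0$, the event $\{-c_\rho\le c\le t\}$ has positive probability, and $X$ is not concentrated on a hyperplane given this event. Then $\mathbb V_\rho-\mathbb V_*$ is positive definite.*
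4. *Suppose $V$ does not have finite Fisher information, as when it is uniform or discrete. Then $\sqrt n(\hat\delta_n-\delta_0)\xrightarrow{P}0$. Moreover, our asymptotic covariance for $(\alpha,\gamma_1,\gamma_2)$ is at most that of the infeasible M-estimator that uses the true $\vartheta_i$.*

**Proof.** See Appendix A.5.

**Remark 4.1.** The condition in part 3 holds with $t=0$ if $X$ has a density and the index $-c$ lies in $[0,c_\rho]$ with positive probability. The gain comes from the observations that the M-estimator discards. Part 4 shows that the additional variance caused by the first stage in [17] can disappear entirely.

## 5 Conclusion

In the censored triangular model with independent errors, identification conditions suffice for root-$n$ normal estimation and valid inference. The same estimator improves on every M-estimator of [17], and it attains the efficiency bound under Assumption 4.1.

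The lower bound is claimed only under that assumption. The results are asymptotic, they use full independence and a linear first stage, and the minimization in (2.4) is not convex. We have not studied which test functions work well at moderate sample sizes.

## A Appendix

Assumptions 3.1–3.3 are in force throughout. Matrix norms are operator norms, except for the Frobenius norm $\|\cdot\|_F$. Finite vectors and matrices are padded with zeros when necessary. We write $G_j$ for row $j$ of $G$. The truncations of $G$ and $E[mm^\top]$ to the first $J_n$ moments are $G^{(n)}$ and $\Omega_n$.

For $\Delta\in\mathbb R^d$, a dot denotes the derivative at $\theta_0$ in the direction $\Delta$. Thus
$$
\dot c=-\dot\kappa-\dot b^\top X,\qquad \dot v=-\dot\delta^\top Z.
$$
Put $\dot\xi=(\dot c,\dot v)$ in $\mathcal M_1$ and $\dot\xi=\dot c$ otherwise. A pair $(s,\Delta)\in L^2(P)\times\mathbb R^d$ is *compatible* if
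$$
E[s\,m_j]+G_j\Delta=0\quad\text{for all }j.
$$

A *test function* of type (a), (b) or (c) is a function $h$ as in Section 2.2, with $\mathcal D$ replaced by $C_c^\infty$. For type (a), put $\bar H_\theta(z)=Eh(V-(\delta-\delta_0)^\top z)$. For types (b) and (c), put $\bar H_\theta(x)=Eh(U+c_\theta(x)-c(x))$. In $\mathcal M_1$, this last $h$ also has the second argument $V-(\delta-\delta_0)^\top x$.

### A.1 Proof of Consistency

We first put the moment conditions in conditional form.

**Lemma A.1.** *(i) We have $g(\theta_0)=0$. If $g(\theta)=0$, then for every test function, $\bar H_\theta$ is constant on $\operatorname{supp}Z$ in type (a), constant on $\operatorname{supp}X\cap\{c_\theta<t\}$ in type (b), and zero on the latter set in type (c).*

*(ii) If $(s,\Delta)$ is compatible, then for test functions of types (a), (b) and (c) respectively, almost surely,*
$$
\operatorname{Cov}(s,h(V)\mid Z)+\dot v^\top E\nabla h(V)\ \text{ is constant}, \tag{A.1}
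$$
$$
\operatorname{Cov}(s,h(\xi)\mid X)+\dot\xi^\top E\nabla h(\xi)\ \text{ is constant on }\{c<t\}, \tag{A.2}
$$
$$
E[s\,h(U)\mid X]+\dot c\,Eh'(U)=0\ \text{ on }\{c<t\}. \tag{A.3}
$$

**Proof.** Put $\bar w_\theta=wE\tilde w-\tilde wEw$ in types (a) and (b), so that $E\bar w_\theta=0$. Put $\bar w_\theta=w$ in type (c).

In types (b) and (c), the weights vanish unless $c_\theta<t$, and $h$ is constant in its first argument below $t$. By (2.2), we may therefore replace $e_\theta$ by $U+c_\theta-c$. Independence gives, in all types,
$$
g_j(\theta)=\omega_jE[\bar w_\theta\bar H_\theta]=\omega_jE[\bar w_\theta(\bar H_\theta-\bar H_{\theta_0})].
$$
The second equality holds because $\bar H_{\theta_0}$ is constant, and is zero in type (c). Hence $g(\theta_0)=0$. Integrating the kernel in each argument, and differentiating the last display, gives
$$
m_j=\omega_j\bar w_{\theta_0}\{h(\xi)-Eh(\xi)\},\qquad G_j\Delta=\omega_jE[\bar w_{\theta_0}\dot\xi^\top]\,E\nabla h(\xi). \tag{A.4}
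$$
In type (a), $(V,\dot v)$ replaces $(\xi,\dot\xi)$.

Each hypothesis of the lemma thus says that $E[\bar w_\theta F]=0$, where $F$ is the function in the corresponding conclusion and $\theta=\theta_0$ in part (ii). These identities are continuous in the weights and test functions for $\|\cdot\|_*$. They therefore extend from $\mathcal D$ to $C_c^\infty$.

Every smooth function with compact support in $\{x:c_\theta(x)<t\}$ can be written as $a(x,c_\theta(x))$ with an admissible $a$. This proves the claims for type (c).

For type (b), there is nothing to prove unless $P(c_\theta<t)>0$. In that case choose $\tilde w$ with $E\tilde w=1$. Then $E[w(F-E[\tilde wF])]=0$ for every $w$, so $F$ is almost surely constant on $\{c_\theta<t\}$. Type (a) is identical. In part (i), continuity of $\bar H_\theta$ extends the conclusions to the support. ∎

**Lemma A.2.** *(i) Suppose $g(\theta)=0$ and, in $\mathcal M_3$, also $P(c_\theta<0)>0$. Then $\theta=\theta_0$. (ii) The matrix $G$ has rank $d$.*

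**Proof.** With $\delta=\delta_0$ fixed, $b$ is an injective linear function of the remaining slopes, by Assumption 3.1. It therefore suffices to treat $\delta$, $b$ and $\kappa$.

Let $\bar u=\operatorname{ess\,sup}U$. Since $Y>0$ implies $c<\bar u$ almost surely, Assumption 3.2 shows that $S_+=\operatorname{supp}X\cap\{c<\bar u\}$ lies in no hyperplane. The same is then true of $\operatorname{supp}Z$.

In $\mathcal M_3$ we have $P(U>y)=\frac12+\frac12P(|U|<-y)$ for $y<0$. Assumption 3.3 thus gives
$$
\underline c<0,\qquad P(|U|<-\underline c)>0. \tag{A.5}
$$

*(i)* By type (a), the law of $V-(\delta-\delta_0)^\top z$ is the same for all $z\in\operatorname{supp}Z$. No probability law is invariant under a nonzero translation, so $\delta=\delta_0$.

Put $D=c_\theta-c$. Suppose $x_1,x_2\in S_+$ satisfy $D_1>D_2$, where $D_i=D(x_i)$. Let $t_0=\max_ic_\theta(x_i)$. By type (b), the laws of $U+D_1$ and $U+D_2$ agree on $(t_0,\infty)$. Hence
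$$
P(U>u)=P(U>u+D_1-D_2)\quad\text{for all }u\ge t_0-D_1.
$$
Iteration gives $P(U>t_0-D_1)=0$. But $c_\theta(x_i)=c(x_i)+D_i<\bar u+D_1$ for both $i$, so $t_0-D_1<\bar u$. This is a contradiction. Thus $D$ is constant on $S_+$, and $b$ takes its true value.

In $\mathcal M_3$ it remains to show that the constant $D=\kappa_0-\kappa$ vanishes. By hypothesis, $y_0=-\underline c-D\in(0,\infty]$. For $0<y<y_0$, approximate $1\{u\ge y\}-1\{u\le-y\}$ boundedly and pointwise by test functions of type (c). Using symmetry, we get $P(U\ge y-D)=P(U\ge y+D)$. If $D\ne0$, it follows that $U$ has no mass in $(-|D|,y_0+|D|)$. This interval contains $[0,-\underline c)$, which contradicts (A.5).

*(ii)* Suppose $G\Delta=0$, so that $(0,\Delta)$ is compatible. Let $\chi_0$ be a smooth compactly supported cutoff equal to one near the origin.

Apply (A.1) to $h(v)=v_i\chi_0(v/r)$ for $i=1,\dots,q$. The vectors $E\nabla h(V)$ tend to the coordinate vectors as $r\to\infty$. Hence $\dot v$ is constant, and $\dot\delta=0$.

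For rational $t<\bar u$, choose a smooth nondecreasing $\chi$ that vanishes on $(-\infty,t]$, with $\chi'\in C_c^\infty((t,\infty))$ and $E\chi'(U)>0$. For large $r$, the function $h(\xi)=\chi(U)\chi_0(\xi/r)$ has $E\partial_uh(\xi)>0$. By (A.2), $\dot c$ is constant on $\{c<t\}$. Letting $t\uparrow\bar u$ gives $\dot b=0$.

In $\mathcal M_3$, (A.5) provides a rational $t\in(\underline c,0)$ and a test function of type (c) with $Eh'(U)>0$. Then (A.3) gives $\dot\kappa=0$. ∎

For large $n$ we may now define
$$
M=(\Omega_n+\lambda_nI)^{-1},\qquad \Sigma_n=(G^{(n)\top}MG^{(n)})^{-1},\qquad A_n=\Sigma_nG^{(n)\top}M.
$$

**Lemma A.3.** *We have $-A_nm\to\varphi$ in $L^2(P)^d$ and $\Sigma_n\to\Sigma_*$. For every $l\in\mathbb R^d$, the pair $(l^\top\varphi,\Sigma_*l)$ is compatible.*

**Proof.** By the Gauss–Markov theorem, $A_n$ minimizes $E\|Am\|^2+\lambda_n\|A\|_F^2$ over those $A\in\mathcal A$ that are supported on the first $J_n$ columns. Each fixed $A\in\mathcal A$ is eventually admissible. The upper limit of these minima is therefore at most $E\|\varphi\|^2$.

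The projection theorem gives $E\|A_nm\|^2=E\|\varphi\|^2+E\|A_nm+\varphi\|^2$. Consequently,
$$
E\|A_nm+\varphi\|^2+\lambda_n\|A_n\|_F^2\to0.
$$
It follows that $\Sigma_n=A_n(\Omega_n+\lambda_nI)A_n^\top\to\Sigma_*$.

Finally, $(\Omega_n+\lambda_nI)A_n^\top=G^{(n)}\Sigma_n$. Since $\lambda_n\|A_n\|_F\to0$, the limit of row $j$ of this identity is $-E[m_j\varphi^\top]=G_j\Sigma_*$. This is the claimed compatibility. ∎

Let $\hat\Omega_0$ be $\hat\Omega$ computed at $\theta_0$, and put
$$
\zeta_n=\|g_n(\theta_0)\|+\|\partial_\theta g_n(\theta_0)-G^{(n)}\|+\|\hat\Omega_0-\Omega_n\|.
$$
These terms are errors of V-statistics of degree at most three. Their kernels are bounded in Frobenius norm, uniformly in $n$, by (2.3). Result A.1 gives
$$
\zeta_n=O_P(n^{-1/2}),\qquad \zeta_n=O\big(\sqrt{\log n/n}\big)\ \text{ almost surely}. \tag{A.6}
$$

**Lemma A.4.** *Almost surely, $\|\tilde\theta_n-\theta_0\|=O(\zeta_n)$.*

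**Proof.** The functions $g_n$ and $N_n$ are Lipschitz on bounded sets, uniformly in $n$ and in the data. At each fixed $\theta$ they converge almost surely to $g$ and $N=EN_n$. Their convergence is therefore almost surely uniform on compact sets. In $\mathcal M_3$, (A.5) gives $N(\theta_0)>0$.

Compare (2.4) at $\tilde\theta_n$ and at $\theta_0$. By (A.6),
$$
\pi_n(\tilde\theta_n)\le\pi_n(\theta_0)+n^{1/4}\zeta_n=O(1),\qquad g_n(\tilde\theta_n)\to0.
$$
Thus $\tilde\theta_n$ is bounded. Each limit point $\theta$ satisfies $g(\theta)=0$ and, in $\mathcal M_3$, $N(\theta)>0$. Lemma A.2 gives $r_n=\|\tilde\theta_n-\theta_0\|\to0$.

The penalties are eventually uniformly Lipschitz near $\theta_0$. The least singular value of $G^{(n)}$ is eventually at least some $a_0>0$. Taylor's theorem and the same comparison now give
$$
(a_0-\zeta_n)r_n-Cr_n^2-\zeta_n\le\|g_n(\tilde\theta_n)\|\le\zeta_n+Cn^{-1/4}r_n.
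$$
Hence $r_n\le4\zeta_n/a_0$ eventually. ∎

**Proof of Theorem 3.1.** By Lemma A.4 and (2.3), both $\hat G-G^{(n)}$ and $\hat\Omega-\Omega_n$ are $O(\zeta_n)$. Also $\|M\|\le\lambda_n^{-1}$, and $\zeta_n/\lambda_n\to0$ almost surely. Define
$$
B=M^{1/2}G^{(n)}\Sigma_n^{1/2},\qquad \hat B=M^{1/2}\hat G\Sigma_n^{1/2},\qquad R=\{I+M^{1/2}(\hat\Omega-\Omega_n)M^{1/2}\}^{-1}.
$$
Then $B^\top B=I_d$, and both $\hat B-B$ and $R-I$ are $O(\zeta_n/\lambda_n)$. With $\hat A=\hat\Sigma_n\hat G^\top(\hat\Omega+\lambda_nI)^{-1}$, we obtain
$$
\Sigma_n^{1/2}\hat\Sigma_n^{-1}\Sigma_n^{1/2}=\hat B^\top R\hat B=I_d+O(\zeta_n/\lambda_n), \tag{A.7}
$$
$$
\Sigma_n^{-1/2}\hat A=(\hat B^\top R\hat B)^{-1}\hat B^\top RM^{1/2}=\{B^\top+O(\zeta_n/\lambda_n)\}M^{1/2}.
$$
Taylor's theorem gives $g_n(\tilde\theta_n)=g_n(\theta_0)+\hat G(\tilde\theta_n-\theta_0)+O(\zeta_n^2)$. Since $\hat A\hat G=I_d$,
$$
\Sigma_n^{-1/2}(\hat\theta_n-\theta_0)=-\{B^\top+O(\zeta_n/\lambda_n)\}M^{1/2}\{g_n(\theta_0)+O(\zeta_n^2)\}. \tag{A.8}
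$$
The matrices $\Sigma_n$ are bounded. Hence $\hat\theta_n-\theta_0=O(\zeta_n\lambda_n^{-1/2})\to0$ almost surely. ∎

### A.2 Proof of Asymptotic Normality

Result A.1 gives $g_n(\theta_0)=n^{-1}\sum_im^{(n)}(O_i)+O_P(n^{-1})$, where $m^{(n)}$ is the truncation of $m$. Also $B^\top M^{1/2}=\Sigma_n^{-1/2}A_n$. Substitution in (A.8) yields
$$
\sqrt n\,\Sigma_n^{-1/2}(\hat\theta_n-\theta_0)=-\frac1{\sqrt n}\sum_i\Sigma_n^{-1/2}A_nm(O_i)+O_P\big((n\lambda_n^3)^{-1/2}\big). \tag{A.9}
$$
Multiply by the bounded matrix $\Sigma_n^{1/2}$. The variables $A_nm+\varphi$ are centred and tend to zero in $L^2$, by Lemma A.3. Replacing $-A_nm$ by $\varphi$ therefore changes the normalized sum by $o_P(1)$. The central limit theorem completes the proof of Theorem 3.2. ∎

### A.3 Proof of Theorem 3.3

By (A.7) and Lemma A.3, almost surely $\hat\Sigma_n\to\Sigma_*$ and $l^\top\hat\Sigma_nl/l^\top\Sigma_nl\to1$.

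Take the inner product of (A.9) with the unit vector $\Sigma_n^{1/2}l/\|\Sigma_n^{1/2}l\|$. The resulting summands are independent, centred and bounded by $C\lambda_n^{-1/2}=o(\sqrt n)$. Their variance is
$$
\frac{l^\top A_n\Omega_nA_n^\top l}{l^\top\Sigma_nl}\le1.
$$
Consider any subsequence along which this variance has a limit $v$. Along it, the studentized statistic converges to $\mathcal N(0,v)$. This follows from Lindeberg's theorem if $v>0$, and from Chebyshev's inequality if $v=0$. We always have $v\le1$, and Lemma A.3 gives $v=1$ when $l^\top\Sigma_*l>0$. ∎

### A.4 Proof of Theorem 4.1

We use two published results.

**Theorem A.1** ([20], Theorems 25.20 and 25.21)**.** *Suppose the scores of a collection of paths form a linear space, and $\dot\theta=E[\varphi s]$ along the path $P_{\tau,s}$ with score $s$. Suppose the coordinates of $\varphi$ lie in the closure of that space. Then the limit law of every regular estimator is a convolution of $\mathcal N(0,E\varphi\varphi^\top)$ with a probability measure. For every estimator $T_n$ and every subconvex $\ell$,*
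$$
\sup_{F}\liminf_n\max_{s\in F}E_{P_{1/\sqrt n,s}}\,\ell\big(\sqrt n(T_n-\theta_{1/\sqrt n,s})\big)\ge\int\ell\,d\mathcal N(0,E\varphi\varphi^\top),
$$
*where $F$ ranges over finite sets of scores.*

**Theorem A.2** ([10], Chapter 4, Theorem 4.2)**.** *If a real random variable $V$ satisfies $|Eh'(V)|\le C\{Eh(V)^2\}^{1/2}$ for all $h\in C_c^1(\mathbb R)$, then it has finite Fisher information.*

Consider the sums
$$
h_0(Z)+h_1(U,V)\ \text{ in }\mathcal M_1,\qquad h_0(Z)+h_1(V)+h_2(U)\ \text{ in }\mathcal M_2,\mathcal M_3. \tag{A.10}
$$
Here each term is bounded and centred, and $h_2$ is even in $\mathcal M_3$. Let $\mathcal T$ be the $L^2(P)$ closure of their conditional expectations given $O$. By truncation, square-integrable terms give the same space.

The next lemma shows that the moment conditions omit no information.

**Lemma A.5.** *If $Es=0$ and $(s,0)$ is compatible, then $s\in\mathcal T$.*

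**Proof.** *Step 1: the conditional mean.* In $\mathcal M_1$, $E[s\mid X]$ is a function of $Z$. In the other models it is a function of $(Z,V)$. Applying (A.1) to a countable set dense in $L^2(P_V)$ shows that $E[s\mid X]-E[s\mid Z]$ is a function of $V$ alone. In all cases, $E[s\mid X]\in\mathcal T$.

*Step 2: the censored part.* On $L^2(P_\xi)$, let $\Pi_t$ be conditional expectation given $(\max(U,t),V)$ in $\mathcal M_1$, and given $\max(U,t)$ otherwise. Then $\Pi_t\Pi_{t'}=\Pi_{\max(t,t')}$. By martingale convergence, $\Pi_{t'}\to\Pi_t$ strongly as $t'\downarrow t$. For $\sigma\in L^2(P_\xi)$, independence gives
$$
E[\sigma(\xi)\mid O]=(\Pi_{c(X)}\sigma)(\xi).
$$

Write $s-E[s\mid X]=s_X(\xi)$. For almost every $x$, the function $s_x$ is centred and satisfies $\Pi_{c(x)}s_x=s_x$.

The constants and the test functions of type (b), together with those of type (a) in $\mathcal M_1$, span a dense subspace of the range of $\Pi_t$. Apply (A.1) and (A.2) to a countable dense subfamily. For every rational $t>\underline c$, we obtain a centred $\sigma_t\in L^2(P_\xi)$ such that
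$$
\Pi_ts_x=\sigma_t\quad\text{for almost every }x\text{ with }c(x)<t. \tag{A.11}
$$
In particular, $\Pi_{t'}\sigma_t=\sigma_{t'}$ for rational $t'>t$.

If $c(x)\ge t$, taking rational $t'\downarrow c(x)$ gives
$$
\Pi_{c(x)}\sigma_t=\lim\sigma_{t'}=\lim\Pi_{t'}s_x=s_x.
$$
If $c(x)<t$, then $\Pi_{c(x)}\sigma_t=\sigma_t=\Pi_ts_x$. In both cases,
$$
\Pi_{c(x)}\sigma_t=\Pi_{\max(t,c(x))}s_x.
$$
As $t\downarrow\underline c$, the right-hand side converges to $s_x$, and its norm is at most $\|s_x\|$. By dominated convergence, $E[\sigma_t(\xi)\mid O]\to s-E[s\mid X]$ in $L^2(P)$. This proves the lemma in $\mathcal M_1$ and $\mathcal M_2$.

*Step 3: symmetry.* In $\mathcal M_3$, fix a rational $t\in(\underline c,0)$ and put $\sigma(u)=\sigma_t(|u|)$. This function is even and square-integrable. It does not depend on the choice of $t$, since $\Pi_{t'}$ leaves a function unchanged above $t'$.

By (A.3), $\sigma_t$ is orthogonal to the test functions of type (c). Bounded pointwise approximation and symmetry give, for $0<y\le-t$,
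$$
E[\sigma_t(U)1\{U\le-y\}]=E[\sigma_t(U)1\{U\ge y\}]=E[\sigma(U)1\{U\le-y\}].
$$
Since $\sigma=\sigma_t$ on $[0,\infty)$, the difference $\sigma-\sigma_t$ is orthogonal to $1\{U\le y\}$ for every $y\ge t$. Hence $E\sigma(U)=0$ and $\Pi_t\sigma=\sigma_t$.

Applying further projections, we see that $\Pi_t\sigma=\sigma_t$ for every rational $t>\underline c$. Letting $t\downarrow c(x)$ in (A.11) gives $s_x=\Pi_{c(x)}\sigma$. Thus $s-E[s\mid X]=E[\sigma(U)\mid O]\in\mathcal T$. ∎

**Proof of Theorem 4.1.**

*Step 1: an irregular first stage.* Suppose $q=1$ and $V$ does not have finite Fisher information. We claim that every compatible pair has $\dot\delta=0$.

Otherwise there is a bounded, compactly supported $w(Z)$ with $Ew=0$ and $E[w\,\dot\delta^\top Z]=1$. Then (A.1) gives
$$
|Eh'(V)|=|E[ws\{h(V)-Eh(V)\}]|\le C\{Eh(V)^2\}^{1/2}.
$$
This extends to $C_c^1$ by mollification and contradicts Theorem A.2.

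Let $\mathcal R=\{\Delta:\dot\delta=0\}$ in this case, and $\mathcal R=\mathbb R^d$ otherwise. By Lemma A.3, $\mathcal R$ contains the range of $\Sigma_*$.

*Step 2: paths.* For $\Delta\in\mathcal R$ and a sum (A.10), use the parameter $\theta_0+\tau\Delta$. Multiply the law of each independent component by $1+\tau h_i$, with the corresponding term $h_i$. By Result A.2, this is a path. Its score is $\dot\ell_\Delta+E[\sum_ih_i\mid O]$, where $\dot\ell_\Delta$ is linear in $\Delta$. These scores form a linear space whose closure contains $\mathcal T$.

Assumptions 3.1–3.3 persist for small $\tau$, so $\theta$ is identified along the path. The first is an open condition on $\theta$. With $\bar X=(1,X)$, the second says that $E[1\{Y>0\}\bar X\bar X^\top/\|\bar X\|^2]$ is positive definite. The third says that $E[1_S(X)(1\{Y>0\}-\frac12)]>0$ for some Borel set $S$. These last two conditions are open in total variation.

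*Step 3: the gradient.* Take any path, with score $s$ and parameter derivative $\Delta$. Lemma A.1(i), applied to $P_\tau$, gives
$$
\iint K_j(\theta_\tau;o,o')\,dP_\tau(o)\,dP_\tau(o')=0.
$$
Quadratic mean differentiability implies $P_\tau=P+\tau sP+o(\tau)$ in total variation. Differentiating the display, using (2.3), shows that $(s,\Delta)$ is compatible.

Hence $E[-Am\,s]=\Delta$ for all $A\in\mathcal A$, and so $E[\varphi s]=\Delta$. Theorem 3.2 and Le Cam's third lemma now show that $\hat\theta_n$ is regular.

*Step 4: efficiency.* Fix $l$ and put $\Delta=\Sigma_*l\in\mathcal R$. Both $(l^\top\varphi,\Delta)$ and $(\dot\ell_\Delta,\Delta)$ are compatible. Lemma A.5 gives $l^\top\varphi-\dot\ell_\Delta\in\mathcal T$. Thus $l^\top\varphi$ lies in the closure of the scores from Step 2, and Theorem A.1 applies. ∎

**Remark A.1.** Knowing that the density $f$ of $\varepsilon$ is strictly unimodal, as in [17], does not lower the bound in $\mathcal M_3$. In Step 2 one can restrict $h_2$ to the functions $\phi(f(u))-E\phi(f(U))$ with $\phi\in C_c^\infty(\mathbb R)$. They are dense among the centred even functions, because $f(U)$ determines $|U|$. For small $\tau$ the perturbed density is a strictly increasing function of $f$, so it is still strictly unimodal.

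### A.5 Proof of Theorem 4.2

*Step 1: the assumptions.* If $\delta_1=0$, the components of $(1,\tilde X,W,\vartheta)$ are linearly dependent. So Assumption 3.1 holds, and this vector is an invertible linear image of $\bar X=(1,X)$. Consequently $E[1_\rho\bar X\bar X^\top]$ is positive definite. Since $f(0)>0$, we have $P(Y>0\mid X)>1/2$ wherever $1_\rho=1$. Assumptions 3.2 and 3.3 follow.

*Step 2: influence functions.* Define
$$
m_\rho=\begin{pmatrix}(Z-EZ)\vartheta\\ 1_\rho\psi(U)\bar X\end{pmatrix},\qquad
\Gamma\Delta=\begin{pmatrix}\operatorname{Var}(Z)\dot\delta\\ -C_\psi E[1_\rho\bar X\dot c]\end{pmatrix}.
$$
The square matrix $\Gamma$ is invertible. Indeed, $\Gamma\Delta=0$ forces $\dot\delta=0$ and $\dot c=0$, and hence $\Delta=0$. Put $\varphi_\rho=\Gamma^{-1}m_\rho$.

The two rows are the linearized least squares and M-estimating equations of [17], written in terms of $\theta$. The remaining least squares equation gives the influence function $\vartheta-\varphi_{\rho,\delta}^\top EZ$ for $\mu$. Therefore $\mathbb V_\rho$ is the covariance of
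$$
L\varphi_\rho+(\gamma_{2,0}\vartheta,0,\dots,0)^\top,\qquad
L\Delta=(\dot\kappa+\mu\dot\gamma_2-\gamma_{2,0}\dot\delta^\top EZ,\ \dot\alpha,\ \dot\gamma_1,\ \dot\gamma_2).
$$
The off-diagonal Jacobian block is printed with the opposite sign in [17]. This has no effect on $\mathbb V_\rho$, since the two blocks of $m_\rho$ are uncorrelated.

By Theorem 3.2 and the delta method, $\hat\beta_n$ has the same influence function with $\varphi$ in place of $\varphi_\rho$. The variable $\vartheta$ is orthogonal to $m_\rho$. By (A.4) it is also orthogonal to every $m_j$, and hence to $\varphi$. Thus
$$
\mathbb V_\rho-\mathbb V_*=L\{\operatorname{Var}(\varphi_\rho)-\Sigma_*\}L^\top, \tag{A.12}
$$
where $L$ has full row rank.

*Step 3: part 1.* Let $(s,\Delta)$ be compatible. Since $V$ is bounded, (A.1) holds for polynomials $h$. Take $h(v)=v$, multiply by $Z-EZ$ and integrate. This gives
$$
E[s(Z-EZ)\vartheta]=\operatorname{Var}(Z)\dot\delta.
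$$

Let $\psi_\epsilon$ be the convolution of $\psi$ with an even smooth probability density supported on $[-\epsilon,\epsilon]$. For rational $t<-c_\rho$ and small $\epsilon$, it is a test function of type (c). As $\epsilon\to0$, we have $\psi_\epsilon\to\psi$ boundedly and almost everywhere, and
$$
E\psi_\epsilon'(U)=-\int\psi_\epsilon f'\to C_\psi.
$$
Pass to the limit in (A.3), and then let $t\uparrow-c_\rho$. We obtain $1_\rho E[s\psi(U)\mid X]=-C_\psi1_\rho\dot c$.

Together, these identities say that $E[s\,m_\rho]=\Gamma\Delta$, or $E[s\varphi_\rho]=\Delta$. Lemma A.3 now gives $E[\varphi_\rho\varphi^\top]=\Sigma_*$. Hence
$$
\operatorname{Var}(\varphi_\rho)-\Sigma_*=\operatorname{Var}(\varphi_\rho-\varphi). \tag{A.13}
$$
With (A.12), this proves part 1.

*Step 4: parts 2 and 3.* Suppose $l$ lies in the kernel of the matrix (A.13), and write $\Gamma^{-\top}l=(l_1,l_2)$. Then
$$
s=l^\top\varphi=l^\top\varphi_\rho=l_1^\top(Z-EZ)\vartheta+1_\rho\psi(U)\,l_2^\top\bar X,
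$$
and $s$ is compatible with $\Delta=\Sigma_*l$. By (A.1), $l_1E[\vartheta h(V)]=\dot\delta\,Eh'(V)$ for every polynomial $h$. Taking $h(V)=\vartheta$ gives $\dot\delta=\operatorname{Var}(V)l_1$. If $l_1\ne0$, taking $h(V)=\vartheta^{2j+1}$ gives
$$
E\vartheta^{2j+2}=(2j+1)\operatorname{Var}(V)E\vartheta^{2j}\quad\text{for all }j.
$$
This is impossible for a bounded nondegenerate variable. Hence $l_1=0$.

It follows that $l^\top\Delta'=0$ for every direction $\Delta'$ along which $\dot c=0$. One such direction is
$$
\dot\delta=\delta_0,\qquad \dot\gamma_1=\gamma_{2,0},\qquad \dot\gamma_2=-\gamma_{2,0},\qquad \dot\alpha=0,\qquad \dot\kappa=0.
$$
When $\gamma_{2,0}\ne0$, the vector $l$ therefore cannot be the coordinate vector of $\gamma_1$. This proves part 2.

For part 3, increase $t$ slightly to a rational number for which $P(\psi(U)\ne0,U>t)$ is still positive. Choose $h\in C_c^\infty((t,\infty))$ with $E[\psi(U)h(U)]\ne0$. By (A.2), $1_\rho l_2^\top\bar X$ agrees on $\{c<t\}$ with an affine function of $X$. That function vanishes on $\{-c_\rho\le c<t\}$, so by hypothesis it is identically zero. Thus $1_\rho l_2^\top\bar X=0$, which gives $l_2=0$ and $l=0$. The matrix (A.13) is therefore positive definite, and so is (A.12).

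*Step 5: part 4.* Step 1 of the proof of Theorem 4.1 did not use Assumption 4.1. It shows that every compatible pair has $\dot\delta=0$. So the $\delta$ block of $\Sigma_*$ vanishes.

The identity $E[s\,m_\rho]=\Gamma\Delta$ now remains true when the first block of $m_\rho$ is replaced by zero. Hence so does (A.13). After this replacement, the $(\alpha,\gamma_1,\gamma_2)$ coordinates of $\varphi_\rho$ are the influence function of the infeasible M-estimator. ∎

### A.6 Auxiliary Results

**Result A.1.** *Let $F$ be a kernel of degree at most three, taking values in a Hilbert space. It may depend on $n$, provided it is uniformly bounded. Let $S_n$ be its V-statistic and $\bar F$ its mean at independent arguments. Then $\|S_n-\bar F\|$ is $O_P(n^{-1/2})$, and is $O(\sqrt{\log n/n})$ almost surely. If the degree is two and $\bar F=0$, then*
$$
S_n=\frac1n\sum_i\int\{F(O_i,o)+F(o,O_i)\}\,dP(o)+O_P(n^{-1}).
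$$

**Proof.** Expand $E\|S_n-\bar F\|^2$. Terms whose indices are all distinct vanish, and the others form a fraction $O(n^{-1})$ of the total. This gives the first bound.

Changing one observation changes $\|S_n-\bar F\|$ by at most $C/n$. The bounded differences inequality and the Borel–Cantelli lemma give the second bound.

In the last claim, the remainder is a V-statistic whose kernel is bounded and has mean zero in each argument. Only $O(n^2)$ of the $n^4$ terms in its mean square are nonzero. ∎

**Result A.2.** *Under Assumption 4.1, the families in Step 2 of the proof of Theorem 4.1 are differentiable in quadratic mean, with the scores stated there.*

**Proof.** Consider first the complete data $(Z,W,Y^*)$, where $Y^*=U-c_{\theta_\tau}(X)$. In $\mathcal M_1$, draw $Z$ and then $(Y^*,W)$. In the other models, draw $Z$, then $W$, then $Y^*$.

A stage with no moving shift has density $1+\tau h$ relative to its law at $\tau=0$, and so has score $h$. Every other stage has, after a fixed translation, the conditional density $f_\tau(\cdot-u_\tau)$. Here $f_\tau=(1+\tau h)f$, and $f$ has finite Fisher information. The shift $u_\tau$ depends on the preceding variables $x$, is differentiable in $\tau$, and satisfies $\|u_\tau\|\le C|\tau|(1+\|x\|)$.

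Translation is continuous on $L^2$, and is differentiable at functions with a square-integrable weak gradient. Thus, for each $x$,
$$
\tau^{-1}\big\{\sqrt{f_\tau}(\cdot-u_\tau)-\sqrt f\big\}\to\tfrac12h\sqrt f-\dot u^\top\nabla\sqrt f\quad\text{in }L^2.
$$
The norm of the left-hand side is at most $C(1+\|x\|)$.

Let $f^1_\tau(x)$ be the density of the preceding stages, and $f^2_\tau(\cdot\mid x)$ that of the current stage. Then
$$
\sqrt{f^1_\tau f^2_\tau}-\sqrt{f^1_0f^2_0}
=\Big(\sqrt{f^1_\tau}-\sqrt{f^1_0}\Big)\sqrt{f^2_\tau}+\sqrt{f^1_0}\Big(\sqrt{f^2_\tau}-\sqrt{f^2_0}\Big).
$$
After division by $\tau$, both terms converge in $L^2$, by induction on the stages and dominated convergence. For the first term, $\sqrt{f^2_\tau(\cdot\mid x)}$ has norm one and is continuous in $L^2$. For the second, $E\|X\|^2<\infty$.

The complete-data score is therefore $\sum_ih_i$ plus a term linear in $\Delta$. A measurable image of a family differentiable in quadratic mean is again differentiable, and its score is the conditional expectation of the original score ([20], Lemma 25.34). Applying this to $O=(\max(Y^*,0),W,Z)$ finishes the proof. ∎
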